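# Super-resolution, Quadrature and the Computational Cost of Missing Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra proved that $\Delta$-separated point sources can be recovered in polynomial time when the cutoff frequency satisfies $m>1/\Delta+1$, and that some signals cannot be recovered stably when $m<(1-\epsilon)/\Delta$. This leaves room for an efficient algorithm that works below the threshold on every signal that the measurements do determine. We find how far such an algorithm can go, assuming the Exponential Time Hypothesis.

Consider signals whose coefficients are bounded above and below, and whose measurements determine them to inverse polynomial accuracy among all $\Delta$-separated signals, even under inverse polynomial noise. For every sufficiently large constant $r$, recovering these signals at cutoff $m\ge 1/\Delta-r$ takes time $m^{\Theta(r)}$ in the worst case. Thus the threshold for polynomial time can be lowered by any additive constant, but not by any amount that tends to infinity. The lower bound holds for positive coefficients and exponentially small noise, and even if the goal is only to locate one source to within $\Delta/5$.

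## 1 Introduction

### 1.1 Background

In super-resolution we want to locate point sources from their low frequencies. Write $e(t)=e^{2\pi \mathrm i t}$. A *signal* is a sum $x=\sum_{j=1}^k u_j\delta_{f_j}$ with locations $f_j\in\mathbb R/\mathbb Z$ and nonzero complex coefficients $u_j$. It is *$\Delta$-separated* if any two locations are at wrap-around distance at least $\Delta$. Its measurements at cutoff $m$ form the vector $v(x)$ with entries
$$v_\ell(x)=\sum_{j=1}^k u_j\,e(\ell f_j),\qquad |\ell|\le m .$$

Moitra [15] showed that the matrix pencil method recovers $x$ from noisy measurements when $m>1/\Delta+1$. For $m<(1-\epsilon)/\Delta$ he constructed two $\Delta$-separated signals whose measurements are exponentially close.

The second result shows that some data sets have two very different explanations. It does not address data that have essentially one. For such data exhaustive search finds the sources, and one could hope that a better spectral method or a convex program would find them quickly. How far below $1/\Delta$ is this possible?

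### 1.2 Previous Work and Connections

Recovery under sparsity and separation conditions was developed by Donoho [6], Candès and Fernandez-Granda [4], Liao and Fannjiang [13] and Moitra [15], among others. Later work sharpened both sides of the threshold. Aubel and Bölcskei [1] improved Moitra's bound on the condition number of the Vandermonde matrix. Barnett [2] and Shah and Urschel [19] studied its exponential growth below the threshold, and the latter found the exact rate for contiguous square Fourier submatrices. Batenkov, Goldman and Yomdin [3] determined minimax errors for clustered sources.

The lower bounds in these works concern the amplification of noise. So does the "computational resolution limit" of Liu and Zhang [14]. We know of no earlier lower bound on running time for separated one-dimensional signals that are determined by their measurements. The NP-hardness of sparse approximation [16] does not apply, because it lets the reduction choose the measurement matrix.

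**Further Connections.** Our proof passes through a real version of list recovery for Reed–Solomon codes (see [18] for the finite field problem). The classical hardness results for polynomial reconstruction and decoding [9, 10] use exponentially large numbers or fields, whereas we can afford only inverse polynomial precision.

We also borrow several ideas. Grouping clauses to obtain tight exponents is standard [5], and relaying information through an intermediate node goes back to [20]. Gentry, Halevi and Smart [8] used field automorphisms to move values packed in a polynomial. Our description of quadrature nodes is the classical one for Bernstein–Szegő weights [12, 17], and we prove the form we need. The final self-reduction is that of Even, Selman and Yacobi [7].

### 1.3 Our Results and Techniques

Call two signals *$\epsilon$-close* if their sources can be matched bijectively so that locations differ by at most $\epsilon\Delta$ and coefficients by at most $\epsilon$.

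**Definition 1.1.** A $\Delta$-separated signal $x$ is *$(\eta,\epsilon)$-identifiable* at cutoff $m$ if every $\Delta$-separated signal $x'$ with $\|v(x')-v(x)\|_2\le\eta$ is $\epsilon$-close to $x$.

The competitor $x'$ may have any number of sources and arbitrary complex coefficients. Throughout, $\Delta$ is rational and is given to the algorithm.

There is a simple way to go below the threshold: guess the missing measurements.

**Theorem 1.2.** There is an absolute constant $C$ for which the following holds. Let $r\ge1$ be an integer, let $m\ge1/\Delta-r$ and $0<\eta\le 1$, and let $x$ be $(\eta,\epsilon)$-identifiable with $1/U\le|u_j|\le U$. Put $R=(m+r+2)U/\eta$. Given these parameters and $v(x)$ with $\ell_2$ error at most $R^{-C}$, one can find a signal $\epsilon$-close to $x$ in time $R^{O(r)}$.

Our main result is that this is optimal up to the constant in the exponent. The Exponential Time Hypothesis (ETH) asserts that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

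**Theorem 1.3.** Assume ETH. There is a constant $c_0>0$ such that, for every sufficiently large fixed integer $r$, no algorithm with running time $O(m^{c_0r})$ solves the following problem for all large $m$.

- *Input:* $m$, $k$ and $\Delta$ with $m\ge1/\Delta-r$, and $v(x)$ with $\ell_2$ error at most $2^{-m}$. Here $x$ is promised to be a $\Delta$-separated, $(1/m,\,m^{-1/16})$-identifiable signal with $k$ sources and real coefficients in $[1/2,2]$.
- *Output:* one point within distance $\Delta/5$ of some source of $x$.

The two theorems locate the computational threshold.

**Corollary 1.4.** Consider this problem under the condition $m\ge 1/\Delta-r(m)$. If $r(m)$ is bounded, it can be solved in polynomial time for all large $m$. If $r(m)\to\infty$, however slowly, then under ETH it cannot.

In particular, no polynomial time algorithm handles all identifiable signals with $m\ge(1-\epsilon)/\Delta$, or even with $m\ge 1/\Delta-\log\log m$.

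These are worst-case statements. The hard signals are tightly packed, with $k=\lfloor1/\Delta\rfloor>m$. (With exact data, Prony's method handles $k\le m$.) They are identifiable among $\Delta$-separated signals, and we make no claim about competitors with a smaller separation.

The proof starts from the two *combs*
$$\mathrm{III}_\sigma=\sum_{j=0}^{k-1}\delta_{(j+\sigma/2)/k},\qquad \sigma\in\{0,1\},$$
which have the same measurements when $m<k$. We perturb these measurements so that only one comb has a consistent separated signal near it, and it is hard to tell which.

A consistent signal is a quadrature rule. Near a comb, the nodes of such rules are parametrized by a trigonometric polynomial $\xi$ of degree about $r$. Using the Fejér kernel, we plant short intervals with the property that a node inside one is too close to the next node. The separation condition then confines the values of $\xi$ to lists of our choice.

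It remains to show that fitting a polynomial to lists is hard. The difficulty is that each list constrains the polynomial at one point, while a reduction must compare its values at different points. We use conjugation. A polynomial with rational coefficients is symmetric about an integer $c$ if it takes rational values at enough points $c+b\sqrt2$. For numbers of bounded height, rationality can be tested at limited precision. These symmetries let all pairs of $\Theta(r)$ points exchange information, which gives an exponent linear in $r$.

## 2 Guessing the Missing Measurements

We use Moitra's analysis of the matrix pencil method in the following form.

**Fact 2.1** ([15, Theorems 1.1, 1.2 and 2.8]). There is an absolute constant $C_0$ with the following property. Let $m'\ge1/\Delta+2$ and $0<\delta<1$, and let $x$ be $\Delta$-separated with $k$ sources and $1/U\le |u_j|\le U$. Given $k$ and the measurements at cutoff $m'$ with $\ell_2$ error at most $\delta(m'U)^{-C_0}$, one can find all locations and coefficients to within $\delta$ in time $\mathrm{poly}(m',U,1/\delta)$.

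*Proof of Theorem 1.2.* Put $m'=m+r+2$ and $\delta=\eta/(100\,m'^3U)$. Then $k\le m'$, and every measurement has modulus at most $R$. Enumerate $k$, and enumerate the $2r+4$ measurements with $m<|\ell|\le m'$ on a complex grid of spacing $R^{-C}$. There are $R^{O(r)}$ guesses. For each one:

1. Run the algorithm of Fact 2.1, stopping it at its time bound.
2. By linear programming, look for $\Delta$-separated locations within $\delta$ of the estimated ones and in the same cyclic order.
3. Combine these locations with the estimated coefficients to form $x'$. Accept if $v(x')$ is within $\eta/2$ of the input.

If $C$ is large enough, some guess meets the hypotheses of Fact 2.1. For that guess the true locations are feasible in Step 2, and
$$\|v(x')-v(x)\|_2\le\sqrt{2m+1}\;k(\delta+4\pi mU\delta)\le\eta/4 .$$
The input error is at most $\eta/8$, so this guess is accepted. Conversely, every accepted $x'$ is $\Delta$-separated and satisfies $\|v(x')-v(x)\|_2\le\eta$. It is therefore $\epsilon$-close to $x$. ∎

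## 3 Fitting a Polynomial to Lists

Here we encode satisfiability in the values of one trigonometric polynomial.

A *formula of size $\nu$* is a CNF formula with at most $\nu$ clauses, each with at most three literals, in which each variable occurs in at most three clauses. Under ETH there is a $\delta_0>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{\delta_0\nu})$. This follows from the sparsification lemma [11] and the usual replacement of a variable by a cycle of copies.

Let $\mathcal T_d$ be the space of real trigonometric polynomials of period one and degree at most $d$. A *table of size $N$* is a sequence $S=(S_0,\dots,S_{N-1})$ of nonempty subsets of $\frac1N\mathbb Z\cap[-1,1]$. We say that $\xi$ *fits $S$ with error $E$* if $\operatorname{dist}(\xi(j/N),S_j)\le E/N$ for every $j$. For a given $d$, the table is *good* if some $\xi\in\mathcal T_d$ fits it with error $1$, and *bad* if none fits it with error $3$.

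**Theorem 3.1.** For all $\nu,d\ge1$ there is an even integer $N\ge \max(d^2,2^{\nu/d})$ with
$$\log N=O\big(\nu/d+d^2\log(2d)\big)$$
and the following property. Given a formula of size $\nu$, in time $N^{O(1)}$ we can either determine that it is unsatisfiable, or compute a table of size $N$ that is good if the formula is satisfiable and bad otherwise. The implied constants are absolute.

We will often use Bernstein's inequality $\|\xi'\|_\infty\le2\pi d\|\xi\|_\infty$ for trigonometric polynomials of degree $d$. It implies that
$$\|\xi\|_\infty\le2\max_j|\xi(j/N)|\qquad\text{for }\xi\in\mathcal T_{2d}\text{ and }N\ge 4\pi d.\tag{1}$$

### 3.1 Local Views

Put $h=2d+1$ and $[h]=\{1,\dots,h\}$. Split the clauses into $h$ groups of size at most $g=\lceil\nu/h\rceil$. Each variable shares a group with fewer than $9g$ others. So we can greedily color the variables with $9g$ colors such that variables in a common group have different colors. The *home* of a variable is the element of $[h]$ congruent to its color modulo $h$.

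Let $X_{ij}=X_{ji}$ consist of the variables that occur in group $i$ and have home $j$, or occur in group $j$ and have home $i$. Then
$$|X_{ij}|\le\beta:=2\lceil9g/h\rceil=O(\nu/h^2+1).$$
A *view at $i$* is an assignment $a$ to $\bigcup_jX_{ij}$ that satisfies group $i$. Let $a[j]\in[0,2^\beta)$ be the integer whose binary digits list the values of $a$ on $X_{ij}$, in a fixed order of the variables. We can enumerate the at most $2^{h\beta}$ views at each $i$. If some $i$ has none, we report that the formula is unsatisfiable.

**Claim 3.2.** The formula is satisfiable if and only if there are views $a_1,\dots,a_h$, with $a_i$ a view at $i$, such that $a_i[j]=a_j[i]$ for all $i,j$.

*Proof.* A satisfying assignment restricts to such views. Conversely, give each variable its value in the view at its home. This assignment agrees with $a_i$ on every variable of group $i$, so it satisfies every group. ∎

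### 3.2 Testing Symmetry by Conjugation

Define
$$n=2^\beta h^h,\qquad D=2^{h-1}(h-1)!,\qquad H=nD(6h)^h,\qquad B=100H^2 .$$
We evaluate polynomials at the *base points* $2i$ for $i\in[h]$, and at the *test points* $c+b\sqrt2$ for integers $2\le c\le2h$ and $b\in[h]$. For a polynomial $P$ of degree less than $h$, Lagrange interpolation gives
$$\max_{|s|\le4h}|P(s)|\le(6h)^h\max_{i\in[h]}|P(2i)|.\tag{2}$$

Let $\mathcal P$ be the set of polynomials of degree less than $h$ whose values at the base points are integers in $[-n,n]$. Every Lagrange denominator divides $D$, so $DP$ has integer coefficients when $P\in\mathcal P$. Apply (2) at a base or test point $s$ and at its conjugate. This shows that $DP(s)$ belongs to the set of *digits*
$$\Sigma=\{u+w\sqrt2:\ u,w\in\mathbb Z,\ |u|,|w|\le H\}.$$
For a string $y=(y_2,\dots,y_{2h})$ of digits, put $\langle y\rangle=\sum_cB^cy_c$.

**Claim 3.3.** If $y\ne y'$ then $|\langle y\rangle-\langle y'\rangle|\ge B$.

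*Proof.* A nonzero difference of two digits and its conjugate both have modulus at most $5H$, and their product is a nonzero integer. So the difference has modulus at least $1/(5H)$. If $c\ge2$ is the largest index at which the strings differ, then
$$|\langle y\rangle-\langle y'\rangle|\ge B^c\Big(\frac1{5H}-\frac{5H}{B-1}\Big)\ge\frac{B^c}{10H}\ge B.\qquad∎$$

We attach a list $\Lambda_s$ to each base or test point $s$.

- The list $\Lambda_{2i}$ contains $\langle y\rangle$ if every $y_c/D$ is an integer in $[-n,n]$ and some view $a$ at $i$ has $y_{i+j}=D\,a[j]$ for all $j\in[h]$.
- The list $\Lambda_{c+b\sqrt2}$ contains $\langle y\rangle$ if the digit $y_c$ is an integer.

**Lemma 3.4.** If the formula is satisfiable, some real polynomial $P$ of degree less than $h$ has $P(s)\in\Lambda_s$ for all $s$. Conversely, if some real polynomial of degree less than $h$ has $\operatorname{dist}(P(s),\Lambda_s)\le1$ for all $s$, then the formula is satisfiable.

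*Proof.* Take views as in Claim 3.2. For each $c$, the set $I_c=\{i\in[h]:c-i\in[h]\}$ is a nonempty run of consecutive integers. Let $P_c$ be the polynomial of degree less than $|I_c|$ with $P_c(2i)=a_i[c-i]$ for $i\in I_c$. By Newton's formula it takes integer values at all even integers. By Lagrange's formula its values at the base points have modulus at most $2^\beta h^h$. So $P_c\in\mathcal P$.

The interpolation data are invariant under $i\mapsto c-i$, and hence $P_c(2c-s)=P_c(s)$. Thus the digit $DP_c(c+b\sqrt2)$ equals its own conjugate and is an integer. It follows that $P=\sum_cB^cDP_c$ takes a value in every list.

For the converse, choose at each base point a list element within $1$ of $P$. These elements determine views $a_i$ and, by interpolating each digit, polynomials $P_c\in\mathcal P$ with
$$P_{i+j}(2i)=a_i[j]\qquad(i,j\in[h]).$$
Put $P^*=\sum_cB^cDP_c$. Then $|P-P^*|\le1$ at the base points, so $|P-P^*|\le H$ at the test points by (2).

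At $s=c+b\sqrt2$, the number $P^*(s)$ is therefore within $H+1<B$ of an element of $\Lambda_s$. By Claim 3.3 the two have the same digits, so $P_c(c+b\sqrt2)$ is rational. Conjugating gives $P_c(c+b\sqrt2)=P_c(c-b\sqrt2)$. The polynomial $P_c(s)-P_c(2c-s)$ has degree less than $h$ and at least $h$ roots, so it vanishes. Taking $c=i+j$ and $s=2i$ yields $a_i[j]=a_j[i]$, and Claim 3.2 applies. ∎

### 3.3 From Lists to Tables

*Proof of Theorem 3.1.* Put $M=B^{2h+1}$ and $N=M^4$. Then $\log N=\Theta(h\beta+h^2\log h)$, and $N$ satisfies the stated bounds. There are at most $M$ digit strings, so the lists can be enumerated in time $N^{O(1)}$.

The substitution
$$\xi(t)=M^{-1}\cos^{2d}(\pi t)\,P(\tan\pi t)$$
is a linear bijection from the real polynomials of degree at most $2d=h-1$ onto $\mathcal T_d$. For a base or test point $s$, put $t_s=\arctan(s)/\pi\in(0,1/2)$ and $\Lambda'_s=M^{-1}(1+s^2)^{-d}\Lambda_s\subset[-1,1]$. Then $P(s)\in\Lambda_s$ exactly when $\xi(t_s)\in\Lambda_s'$.

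Round each $t_s$ to a grid point $j/N$ within distance $1/N$. Distinct points $s$ differ by at least $1/(4h)$, by the conjugation argument of Claim 3.3, so they receive distinct indices $j$. For such an index, let $S_j\subset\frac1N\mathbb Z\cap[-1,1]$ contain all grid values within $N^{-1/2}$ of $\Lambda'_s$ and none farther than $2N^{-1/2}$. This requires only finite precision. For all other indices put $S_j=\frac1N\mathbb Z\cap[-1,1]$.

Suppose the formula is satisfiable, and take $P$ from Lemma 3.4. List elements have modulus at most $6HB^{2h}$, so Lagrange's formula gives
$$\|\xi\|_\infty\le M^{-1}(3h)^h\cdot6HB^{2h}\le1 .$$
Rounding $t_s$ changes the value of $\xi$ by at most $2\pi d/N$, and $(2\pi d+1)/N\le N^{-1/2}$. Hence $\xi$ fits the table with error $1$.

Conversely, suppose $\xi\in\mathcal T_d$ fits with error $3$. Then $\|\xi\|_\infty\le3$ by (1), and Bernstein's inequality gives $\operatorname{dist}(\xi(t_s),\Lambda'_s)\le3N^{-1/2}$. The corresponding polynomial satisfies
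$$\operatorname{dist}(P(s),\Lambda_s)\le3(1+16h^2)^d/M\le1 .$$
By Lemma 3.4 the formula is satisfiable. ∎

## 4 The Need for Exhaustive Search

### 4.1 Hardness Results

Here we turn a pair of tables into a vector of measurements.

**Theorem 4.1.** Let $N$ be a sufficiently large even integer, let $1\le d\le\sqrt N$, and put
$$k=N^{32},\qquad m=k-d-1,\qquad\Delta=\frac1{k+1/2}.$$
For any tables $S^0,S^1$ of size $N$ there is a vector $v\in\mathbb C^{2m+1}$, computable with error $2^{-m}$ in time $m^{O(1)}$, with the following properties.

**(a)** If either table is good, then $v=v(x)$ for a $\Delta$-separated signal $x$ with $k$ sources and real coefficients in $[1/2,2]$.

**(b)** Every $\Delta$-separated signal $x$ with $\|v(x)-v\|_2\le1/m$ is $\frac12N^{-2}$-close to a comb $\mathrm{III}_\sigma$ for which $S^\sigma$ is not bad.

We first deduce the main theorem.

*Proof of Theorem 1.3.* Suppose an algorithm with running time $O(m^{c_0r})$ exists. Put $d=r-2$, so that $1/\Delta-m=d+3/2\le r$.

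Given a formula of size $\nu$, with $\nu$ large, we fix its variables one at a time. In each round, apply Theorem 3.1 to the two formulas obtained by setting the next variable to $0$ and to $1$. We use the same $\nu$ throughout, so $N$ does not change. If one formula is reported unsatisfiable, continue with the other.

Otherwise we have tables $S^0,S^1$. Compute $v$ from Theorem 4.1 and run the algorithm, stopping it at its time bound. If it returns a point $f$, set the variable to the value $\sigma$ for which $kf$ is closer to $\mathbb Z+\sigma/2$. Resolve failures and ties arbitrarily.

We claim that each round preserves satisfiability. The only case to check is when exactly one of the two formulas, say the one indexed by $\sigma$, is satisfiable. Then $S^\sigma$ is good and $S^{1-\sigma}$ is bad. Part (a) gives a signal $x$ with $v(x)=v$. By part (b), every $\Delta$-separated signal with measurements within $1/m$ of $v$, including $x$, is $\frac12N^{-2}$-close to $\mathrm{III}_\sigma$. Since $N^{-2}\le m^{-1/16}$, the signal $x$ satisfies the promise. So $kf$ is within $1/5+N^{-2}<1/4$ of $\mathbb Z+\sigma/2$, and we choose correctly.

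After at most $3\nu$ rounds we test the resulting assignment, which decides satisfiability. We have $\log m=O(\nu/r+r^2\log r)$. For fixed $r$ and large $\nu$, the total time is therefore $2^{O((c_0+1/r)\nu)}$, with an absolute implied constant. This contradicts ETH if $c_0$ is small and $r$ is large. ∎

The rest of the section proves Theorem 4.1. Asymptotic notation refers to $N\to\infty$, uniformly in $d$ and in the tables. We set
$$\lambda=N^{-3},\qquad\gamma=N^{-19}.$$
Note that $k\Delta=1-1/(2k+1)$.

### 4.2 The Fejér Kernel and Obstacles

For $0\le j<N$, define the set of *allowed phases*
$$E_j=\lambda S_j^0\cup\big(\tfrac12+\lambda S_j^1\big)\subset\mathbb R/\mathbb Z .$$
The points at distance more than $2N^{-4}$ from $E_j$ form at most $4N+2$ disjoint open arcs, which we call *forbidden*. Number them $i=1,2,\dots$, and represent the $i$th by an interval $(a,b)$ with $0\le a<1$ and $a<b<a+1$. Its *obstacle* is the interval
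$$\Big(\frac{n_{ij}+a}{k},\ \frac{n_{ij}+b}{k}\Big),\qquad n_{ij}=\frac{kj}N+iN^5\in\mathbb Z .$$
It lies in the *window* $W_j=[j/N,\ j/N+5N^{-26}]$. If $t$ is in this obstacle, then $kt$ modulo one is in the forbidden arc. The left endpoints of distinct obstacles are at least $N^5/(2k)$ apart.

**Lemma 4.2.** There is an explicit $\Psi\in\mathcal T_{k/4}$ such that:

1. $\Psi\ge0$ outside the obstacles.
2. $\Psi(t)\le-N^{-8}/20$ if $t$ lies in an obstacle, at distance at least $N^{-4}/(4k)$ from both of its ends.
3. $\int_0^1|\Psi|=O(N^2/k)$.

*Proof.* Take the Fejér kernel
$$K(t)=\Big(\frac{\sin(\pi kt/8)}{(k/8)\sin\pi t}\Big)^2 .$$
It has degree $k/8-1$. For $|t|\le1/2$ it is at most $\min(1,16/(kt)^2)$, and for $|t|\le1/k$ it is at least $1/2$. For an obstacle $(t_1,t_2)$ put
$$\psi(t)=k^2\sin\pi(t-t_1)\,\sin\pi(t-t_2)\,K(t-t_1)^2 ,$$
and let $\Psi$ be the sum of these $O(N^2)$ functions.

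Each $\psi$ lies in $\mathcal T_{k/4}$ and is nonnegative outside its obstacle. Also $|\psi(t)|=O(1/(1+z^2))$, where $z/k$ is the wrap-around distance from $t$ to $t_1$. This gives the first and third properties. At a point as in the second property, the obstacle containing it contributes at most $-N^{-8}/16$, and all the others together contribute $O(N^{-10})$. ∎

### 4.3 The Measurements and their Quadrature Rules

Write $\Psi(t)=\sum_\ell\Psi_\ell\, e(\ell t)$ and define
$$A(t)=1+2\pi\mathrm i\gamma\sum_{\ell=1}^{k/4}\frac{\Psi_\ell}{e(\ell/k)-1}\,e(\ell t).$$
This choice makes
$$\operatorname{Im}A(t+1/k)-\operatorname{Im}A(t)=\pi\gamma(\Psi(t)-\Psi_0).$$
Since $|\Psi_\ell|=O(N^2/k)$ and $|e(\ell/k)-1|\ge4\ell/k$, the absolute values of the coefficients of $A-1$ sum to $O(\gamma N^2\log k)=o(k^{-1/2})$.

Put $\phi=\frac1\pi\arg A$. Then $\phi=\frac1\pi\operatorname{Im}A+o(1/k)$. Together with Bernstein's inequality, this gives
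$$\|\phi\|_\infty=o(k^{-1/2}),\qquad\|\phi'\|_\infty=o(k^{1/2}),\qquad\phi(t+1/k)-\phi(t)=\gamma\Psi(t)+o(1/k).\tag{3}$$

We now define the measurements:
$$L(F)=k\int_0^1\frac{F(t)}{|A(t)|^2}\,dt,\qquad v_\ell=L\big(e(\ell\,\cdot)\big)\quad(|\ell|\le m).$$
They can be computed with error $2^{-m}$ in time $m^{O(1)}$, using $O(m)$ terms of the series $1/A=\sum_{j\ge0}(1-A)^j$. By Cauchy–Schwarz, if $\|v(x)-v\|_2\le1/m$ then
$$\Big|\sum_ju_jF(f_j)-L(F)\Big|\le\frac{\|F\|_2}m\qquad\text{for all }F\in\mathcal T_m.\tag{4}$$

Let $\mathcal H$ be the space of sums $p(t)=\sum_{\ell=0}^dp_\ell\, e(\ell t)$ with complex coefficients. For $p\in\mathcal H$ put
$$G_p(t)=\operatorname{Im}\big(e(kt/2)\,\overline{A(t)p(t)}\big).$$

**Lemma 4.3.** We have $L(G_pQ)=0$ for all $p\in\mathcal H$ and $Q\in\mathcal T_{m-k/2}$. Every $G\in\mathcal T_{k/2}$ can be written as $G_p+Q$ with such $p$ and $Q$.

*Proof.* The function $1/A$ has only nonnegative frequencies. So all frequencies of
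$$e(kt/2)\,\overline{Ap}\,/\,|A|^2=e(kt/2)\,\bar p/A$$
are at least $k/2-d>m-k/2$. Its integral against $Q$ vanishes, and taking imaginary parts proves the first statement.

The frequencies of $e(kt/2)\overline{Ap}$ lie in $[1,k/2]$. Hence $p\mapsto G_p$ is an injective real-linear map into $\mathcal T_{k/2}$. Its image has dimension $2d+2$ and is orthogonal to $\mathcal T_{m-k/2}$ for the inner product $L(FG)$. The latter space has dimension $k-2d-1$, and the two dimensions add up to $k+1=\dim\mathcal T_{k/2}$. ∎

On an interval where $p\ne0$, let $\theta$ be a continuous branch of $\frac1\pi\arg p$. Then
$$G_p=|Ap|\sin\pi\Theta,\qquad\Theta(t)=kt-\phi(t)-\theta(t).\tag{5}$$
The next lemma shows that $\Psi$ controls the gaps between zeros.

**Lemma 4.4.** Suppose that $|\theta'|\le N^4$ on $[f,f']$ and $|\Theta(f')-\Theta(f)-1|\le2N^{-40}$. Then $k(f'-f)=1+o(k^{-1/2})$, and more precisely
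$$k(f'-f)=1+\gamma\Psi(f)+\theta(f')-\theta(f)+o(1/k).$$

*Proof.* By (3), $\Theta'=k+o(k^{1/2})$, which gives the first estimate. So $f'=f+1/k+o(k^{-3/2})$. Using (3) again, $\phi(f')-\phi(f)=\gamma\Psi(f)+o(1/k)$. Substitute this into the definition of $\Theta$. ∎

Near a comb, the measurements also determine the coefficients.

**Lemma 4.5.** Suppose that $f_j=(j+\sigma/2+O(N^{-5/2}))/k$ for $0\le j<k$, and that the numbers $u_j$ satisfy (4). Then $u_j=1+O(N^{-5/2}\log N)$ for every $j$.

*Proof.* The kernel $F(t)=\sin(\pi kt)/(k\tan\pi t)$ lies in $\mathcal T_{k/2}$. It satisfies $F(0)=1$, $|F|\le1$, $k\int F=1$ and $k\int|F|=O(\log k)$. Since $|A|^{-2}=1+o(k^{-1/2})$, we have $L(F(\cdot-f_j))=1+o(k^{-1/2}\log k)$.

If $i$ and $j$ are at cyclic distance $z\ge1$, then $|F(f_i-f_j)|=O(N^{-5/2}/z)$. Applying (4) to $F(\cdot-f_j)$ therefore gives
$$|u_j-1|\le O(N^{-5/2}\log N)\max_i|u_i|+o(N^{-3}).$$
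This first shows that $\max_i|u_i|\le2$, and then gives the lemma. ∎

### 4.4 Completeness

*Proof of Theorem 4.1(a).* Let $\xi\in\mathcal T_d$ fit $S^\sigma$ with error $1$. By (1), $\|\xi\|_\infty\le3$. Take the $q\in\mathcal H$ with $\operatorname{Im}q=\pi\lambda\xi$ and $\operatorname{Re}q_0=0$. Its coefficients are $O(\lambda)$, so $\|q\|_\infty=O(d\lambda)=O(N^{-5/2})$.

Put $p=\mathrm i^\sigma(1+q)$. This function has no zeros, and we can take
$$\theta=\frac\sigma2+\frac1\pi\arctan\frac{\operatorname{Im}q}{1+\operatorname{Re}q}=\frac\sigma2+\lambda\xi+O(N^{-11/2}).$$
By Bernstein's inequality, $\|\theta'\|_\infty=O(N^{-2})$. So $\Theta$ is strictly increasing, and $\Theta(t+1)=\Theta(t)+k$. By (5), $G_p$ has $k$ distinct zeros on the circle. Each zero $f$ satisfies $kf\equiv\theta(f)+\phi(f)\pmod1$.

If a zero $f$ lies in a window $W_j$, then $kf\equiv\sigma/2+\lambda\xi(j/N)+o(N^{-4})$. This is within $(1+o(1))N^{-4}$ of $E_j$, so it is in no forbidden arc. Hence no zero lies in an obstacle, and $\Psi(f)\ge0$ at every zero. By Lemma 4.4, consecutive zeros $f<f'$ satisfy
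$$k(f'-f)\ge1-o(1/k)>k\Delta .$$
Thus the zeros are $\Delta$-separated.

If $F\in\mathcal T_m$ vanishes at all $k$ zeros of $G_p\in\mathcal T_{k/2}$, then $F=G_pQ$ with $Q\in\mathcal T_{m-k/2}$. So $L(F)=0$ by Lemma 4.3. It follows that on $\mathcal T_m$ the functional $L$ depends only on the values at these zeros. That is, there are real numbers $u_j$ with $L(F)=\sum_ju_jF(f_j)$ for all $F\in\mathcal T_m$. The resulting signal has measurements exactly $v$, and its coefficients lie in $[1/2,2]$ by Lemma 4.5. ∎

### 4.5 Soundness

*Proof of Theorem 4.1(b).* Let $x$ be $\Delta$-separated with $\|v(x)-v\|_2\le1/m$. It has at most $k$ sources. Extend its list of locations to length $k$, if necessary, with copies of
$$t_*=\frac1{2N}+\frac1{4k},$$
which lies in no window. Let $G\in\mathcal T_{k/2}$ be the product of $\sin\pi(t-f)$ over this list. Every zero of $G$ in a window is a source of $x$.

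Write $G=G_p+Q$ as in Lemma 4.3. The product $GQ\in\mathcal T_m$ vanishes at every source, so (4) gives
$$\frac k2\|Q\|_2^2\le L(Q^2)=L(GQ)\le\frac{\|G\|_\infty\|Q\|_2}m .$$
Hence $\|Q\|_\infty\le\sqrt k\,\|Q\|_2=O(k^{-3/2})\|G\|_\infty$. In particular $p\ne0$. Rescale $G$ so that $\|p\|_\infty=1$. Then $\|G\|_\infty\le2$ and
$$\|G-G_p\|_\infty=O(N^{-48}).\tag{6}$$

**Claim 4.6.** If $|p(j/N)|\ge\lambda$, then $\frac1\pi\arg p(j/N)$ is within $\frac52N^{-4}$ of $E_j$ modulo one.

*Proof.* Suppose not. Then we can choose the branch $\theta$ so that $\theta(j/N)$ lies in the interval $(a,b)$ representing a forbidden arc, say the $i$th, at distance at least $\frac12N^{-4}$ from both ends.

By Bernstein's inequality, throughout $W_j$ we have $|p|\ge\lambda/2$ and $|\theta'|\le4d/\lambda\le N^4$. So $\Theta$ is increasing on $W_j$. By (3), (5) and (6), on this window
$$\Theta(t)=kt-\theta(j/N)+o(N^{-4}),\qquad\frac G{|Ap|}=\sin\pi\Theta+O(N^{-45}).$$
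The range of $\Theta$ on $W_j$ contains $[n_{ij}-1,n_{ij}+2]$. By the intermediate value theorem, $G$ has zeros $f<f'$ in $W_j$ with
$$|\Theta(f)-n_{ij}|\le N^{-40},\qquad|\Theta(f')-n_{ij}-1|\le N^{-40}.$$
Both are sources of $x$.

Now $kf=n_{ij}+\theta(j/N)+o(N^{-4})$. So $f$ lies in the obstacle, at distance at least $N^{-4}/(4k)$ from its ends. Lemmas 4.2 and 4.4 give
$$k(f'-f)\le1-\frac{N^{-27}}{20}+O(N^{-28})<k\Delta ,$$
which contradicts the separation of $x$. ∎

Every allowed phase is within $\lambda$ of $0$ or $1/2$. So $\operatorname{Im}(p^2)=O(\lambda)$ at every point $j/N$: this follows from the claim if $|p(j/N)|\ge\lambda$, and is immediate otherwise. By (1) the bound holds on the whole circle.

The frequencies of $p^2$ lie in $[0,2d]$. Therefore its nonconstant coefficients, and the imaginary part of its constant coefficient, are all $O(\lambda)$. Thus $p^2$ is uniformly within $O(d\lambda)=O(N^{-5/2})$ of a real constant. Since $\|p\|_\infty=1$, we may take this constant to be $1$ or $-1$. By continuity, after replacing $G$ by $-G$ if necessary,
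$$p=\mathrm i^\sigma(1+q),\qquad\sigma\in\{0,1\},\quad q\in\mathcal H,\quad\|q\|_\infty=O(N^{-5/2}).$$

Claim 4.6 now applies to every $j$. It shows that $\frac1\pi\arg(1+q(j/N))$ is within $\frac52N^{-4}$ of $\lambda S_j^\sigma$, and in particular is $O(\lambda)$. Put $\xi=\operatorname{Im}q/(\pi\lambda)\in\mathcal T_d$. Since $\operatorname{Im}q=|1+q|\sin\arg(1+q)$, we get
$$\lambda\xi(j/N)=\tfrac1\pi\arg(1+q(j/N))+O(N^{-11/2}).$$
So $\xi$ fits $S^\sigma$ with error $3$, and $S^\sigma$ is not bad.

Finally, (5) and (6) give
$$G(t)=\sin\pi(kt-\sigma/2)+O(N^{-5/2})$$
on the whole circle. So $G$ has a zero within $O(N^{-5/2})/k$ of each of the $k$ locations of $\mathrm{III}_\sigma$, and these are all of its zeros. None of them is $t_*$, because $kt_*\equiv1/4\pmod1$. Hence $x$ has exactly these $k$ sources. By Lemma 4.5 its coefficients are $1+O(N^{-5/2}\log N)$, so $x$ is $\frac12N^{-2}$-close to $\mathrm{III}_\sigma$. ∎
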